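# What Survives Decentralized Merging? From $m$ Neurons to $\log m$

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-based merging aligns neural networks before averaging them, and DIMAT repeats such merges between neighboring agents until they agree. However, the pairwise permutations need not be consistent around cycles of the communication graph. We ask how much of a layer is left once agreement is reached. We consider $N$ agents with independently initialized layers of width $m$, merged by activation matching or weight matching, with input dimension at least a fixed positive power of $m$. On a ring, with high probability, the first matchings remain optimal forever and only $(1+o(1))\log m$ distinct neurons survive. Their multiplicities follow the Poisson–Dirichlet law. On every regular topology of higher degree, including the fully connected one, merging initially behaves like averaging on an infinite tree, and the weight variance falls to a negative power of $m$. Plain averaging keeps all $m$ neurons and a $1/N$ fraction of the variance. A single initial round of plain averaging gives merging the same outcome.

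## 1. Introduction

Decentralized training usually keeps its agents together by averaging their weights. For neural networks this is crude, because two networks may store the same features in different orders. DIMAT [1] therefore lets an agent permute the neurons of each neighbor to match its own before averaging.

Each edge chooses its permutation separately. Following the matchings around a cycle can thus take a neuron to a different neuron of the same agent. If these matchings stay in place, agreement forces the two neurons to become equal. This raises a question that a consensus rate does not answer: *when the agents agree, how many distinct neurons are left?*

One might expect rematching to repair the inconsistency. For independently initialized agents on a ring, we show that it never does. Averaging correlates the neurons that were matched, so the next round matches them again. Table 1 summarizes the consequences.

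| Method | Topology | Distinct neurons in the limit | Limiting variance |
|---|---|---|---|
| Plain averaging | regular | $m$ | $\sim 1/N$ |
| Merging (Theorem 1) | ring | $\sim\log m$ | $\sim(\log m)/(Nm)$ |
| Merging (Corollary 1) | regular, degree $\ge3$ | not determined | $\le m^{-c}$ |
| Merging after one plain round (Theorem 3) | regular | $m$ | $\sim1/N$ |

*Table 1. Outcome of repeated communication from independent Gaussian layers of unit variance, as $m\to\infty$.*

We make three contributions.

- We determine the limit of merging on a ring, including the law of the number of surviving neurons and of their multiplicities. The number of neurons may far exceed the input dimension.
- We give the asymptotic variance of the early rounds on every regular topology, and a one-round remedy for the collapse.
- We prove a switching inequality for optimal assignments between Gaussian point clouds. It controls the composition of dependent matchings, and also the vectors encountered along its cycles.

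## 2. Related Work

**Decentralized Learning:** Averaging independent initializations divides their variance by $N$. Tian et al. [5] identify this as a cause of delayed training, and Badie-Modiri et al. [6] describe the early phase through random walks on the communication graph. For merging, we find that the relevant walk takes place on a cover of that graph. Weight matching is also related to consensus in Wasserstein space, studied on the real line in [7] and for asynchronous pairwise updates in [8]. Those works do not treat the synchronous update considered here.

**Model Merging:** Activation matching and weight matching are taken from Ainsworth et al. [2]. Jordan et al. [4] document the loss of variance when two aligned networks are interpolated. The closest work is by Crisostomi et al. [3], who show experimentally that pairwise permutations are inconsistent around cycles and design a consistent matching. To our knowledge, neither the distribution of this inconsistency nor its typical effect under iteration has been determined.

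**Random Matchings:** Gaussian Gram matrices have nearly independent entries when the dimension is much larger than $m^3$ [9], and sparse graphs obtained by thresholding them need only polylogarithmic dimension [10]. We need a multiplicative comparison for optimal assignments. Our proof adapts the softmax interpolation used in [11]. Deriving the Poisson–Dirichlet law from transpositions is an established idea [13, 14], which we use through the Chinese restaurant construction [12].

## 3. Methodology

### 3.1. Preliminaries: Activation Matching

A layer consists of $m$ ReLU neurons with weight vectors in $\mathbb R^p$. Both matching rules maximize a sum of scores
$$s(w,w')=\|w\|\,\|w'\|\,\kappa(\cos\varphi),$$
where $\varphi$ is the angle between $w$ and $w'$. *Weight matching* has $\kappa(\rho)=\rho$. *Activation matching* on a standard Gaussian input $z$ has $s(w,w')=2\,\mathbb E[\langle w,z\rangle_+\langle w',z\rangle_+]$, for which [15]
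$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}.$$
Every result below holds for both rules.

### 3.2. Problem Formulation

Let $\mathcal G$ be a connected graph on the agents $1,\dots,N$, with mixing matrix $\mathbf\Pi=(\pi_{ij})$. Let $Nb(i)$ consist of $i$ and its neighbors. We write $x_k(u)$ for the weight vector of neuron $u=(i,a)$ after $k$ rounds. We study the number of distinct neurons in the limit and the *variance*
$$V_k=\frac1{Nm}\sum_u\|x_k(u)\|^2 .$$

### 3.3. Algorithmic Framework

**Algorithm 1 (the merging step of DIMAT, iterated).** In round $k=0,1,\dots$:

1. For each edge $ij$, choose a permutation $\sigma_k^{ij}$ maximizing $\sum_a s\big(x_k(i,a),x_k(j,\sigma_k^{ij}a)\big)$. Put $\sigma_k^{ji}=(\sigma_k^{ij})^{-1}$ and $\sigma_k^{ii}=\mathrm{id}$.
2. Set $x_{k+1}(i,a)=\sum_{j\in Nb(i)}\pi_{ij}\,x_k(j,\sigma_k^{ij}a)$.

Each round applies a symmetric stochastic matrix, so $V_k$ decreases to a limit $V_\infty$. Write $\sigma^{ij}=\sigma_0^{ij}$. The *lift* $\mathcal L$ is the graph on all $Nm$ neurons that joins $(i,a)$ to $(j,\sigma^{ij}a)$ for each edge $ij$. Let $\mathbf A$ be the matrix applied in round $0$. It is the transition matrix of a lazy walk on $\mathcal L$.

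## 4. Main Results

### 4.1. Assumptions

All proofs appear in the Supplementary Material.

**Assumption 1.** The graph $\mathcal G$ is fixed, connected and $D$-regular with $D\ge2$, and $\pi_{ij}=1/(D+1)$ for $j\in Nb(i)$.

This includes the ring and the fully connected topology, with the weights used in [1].

**Assumption 2.** The vectors $x_0(u)$ are independent with law $\mathcal N(0,I_p/p)$, and $p\ge m^\gamma$ for a fixed $\gamma\in(0,1]$.

Limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one. Let $\tau_n$ be the $n$-step return probability of the walk on the infinite $D$-regular tree that stays put or moves to each neighbor with probability $1/(D+1)$.

### 4.2. Analysis of the Limit

On the ring, define the permutation $h=\sigma^{N1}\circ\cdots\circ\sigma^{23}\circ\sigma^{12}$, and let $S$ be its number of cycles.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $D=2$. With high probability:*

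*(a) In every round, the unique optimal matchings are those of round $0$.*

*(b) All agents converge to the same layer up to relabeling. It has exactly $S$ distinct neurons, whose multiplicities are the cycle lengths of $h$.*

*(c) $V_k=(1+o(1))\tau_{2k}$ uniformly for $k\le m^2/\log^4m$, and $V_\infty=(1+o(1))\dfrac{\log m}{Nm}$.*

*Moreover, $S$ is within total variation distance $m^{-c}$ of the number of cycles of a uniform permutation of $[m]$. In particular, $(S-\log m)/\sqrt{\log m}$ is asymptotically standard normal. The ranked multiplicities divided by $m$ converge in law to the Poisson–Dirichlet distribution $\mathrm{PD}(1)$.*

**Remark 1.** Activation matching in the first layer of a deep network involves only that layer's weights. The theorem therefore applies to it, and the limiting network sees its input through about $\log m$ linear functionals. Rescaling the layer by a common positive factor after each round changes no matching, so it does not restore the width.

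**Theorem 2.** *Let Assumptions 1 and 2 hold with $D\ge3$. There is $c>0$ such that, for $K=\lfloor c\log m\rfloor$ and with high probability, at most $\sqrt m$ neurons change a partner during the first $K$ rounds, and*
$$V_k=(1+o(1))\,\tau_{2k}\qquad\text{uniformly for }k\le K.$$
*This remains true if, after every merge, each neuron is moved by an arbitrary vector of norm at most $m^{-\gamma}$.*

The last sentence allows small training steps. By Kesten's theorem [16], the transition operator of the tree walk has norm $\varrho=(1+2\sqrt{D-1})/(D+1)$, which is less than $1$ for $D\ge3$. Since $\tau_{2K}\le\varrho^{2K}$ and $V_k$ is monotone, we obtain the following.

**Corollary 1.** *For Algorithm 1 with $D\ge3$, there is $c>0$ such that $V_\infty\le m^{-c}$ with high probability.*

**Remark 2.** For the fully connected topology, $\varrho^2\le(4+o(1))/N$ as $N$ grows, so larger networks lose variance faster. The analysis in [1] treats the average of the agents' parameters as unchanged by merging. Under Assumption 2 that average starts with variance about $1/N$, whereas Theorems 1 and 2 drive it to $o(1)$.

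**Theorem 3.** *Let Assumptions 1 and 2 hold, and replace round $0$ by plain averaging. With high probability, the identity is the unique optimal matching in all later rounds, all $m$ neurons remain distinct in the limit, and $V_\infty=(1+o(1))/N$.*

## 5. Conclusions

Iterated merging of independently initialized layers preserves the inconsistencies of its first round. On a ring this reduces the width from $m$ to about $\log m$, and on denser regular graphs it removes almost all the variance. Our results are asymptotic in the width and use population activations. They do not cover pre-trained agents or large training steps. Three problems remain: a) the number of survivors for $D\ge3$; b) the smallest input dimension for which Theorem 1 holds; c) the amount of shared pre-training that prevents collapse.

## References

[1] N. Saadati et al. DIMAT: Decentralized iterative merging-and-training for deep learning models. CVPR, 2024.

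[2] S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.

[3] D. Crisostomi, M. Fumero, D. Baieri, F. Bernard, E. Rodolà. $C^2M^3$: Cycle-consistent multi-model merging. NeurIPS, 2024.

[4] K. Jordan, H. Sedghi, O. Saukh, R. Entezari, B. Neyshabur. REPAIR: Renormalizing permuted activations for interpolation repair. ICLR, 2023.

[5] Y. Tian, Z. Al-Ars, M. Kitsak, P. Hofstee. Vanishing variance problem in fully decentralized neural-network systems. arXiv:2404.04616.

[6] A. Badie-Modiri, C. Boldrini, L. Valerio, J. Kertész, M. Karsai. Decentralised federated learning over temporal networks: The role of heterogeneities. arXiv:2607.03171.

[7] A. Bishop, A. Doucet. Consensus in the Wasserstein metric space of probability measures. arXiv:1404.0145.

[8] P. Cisneros-Velarde, F. Bullo. Distributed Wasserstein barycenters via displacement interpolation. arXiv:2012.08610.

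[9] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms, 2016.

[10] S. Liu, S. Mohanty, T. Schramm, E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. STOC, 2022.

[11] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Relat. Fields, 2015.

[12] J. Pitman. *Combinatorial Stochastic Processes.* Springer, 2006.

[13] O. Schramm. Compositions of random transpositions. Israel J. Math., 2005.

[14] Infinite cycles and the Poisson–Dirichlet law for random interchange. arXiv:2612.42698.

[15] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[16] H. Kesten. Symmetric random walks on groups. Trans. Amer. Math. Soc., 1959.

---

# Supplementary Material

## A. Additional Analysis

### A.1. Preliminary Estimates

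Constants $c,C>0$ depend only on $\mathcal G$ and $\gamma$, and $m$ is large. A probability is *negligible* if it is $O(m^{-r})$ for every $r$. We write $X\prec Y$ if $\Pr[|X|>m^\epsilon Y]$ is negligible for every $\epsilon>0$, uniformly in the parameters. Such bounds survive polynomial union bounds. Set
$$M=m^{\gamma/40},\qquad \Delta=M/\sqrt p\le M^{-19},\qquad p_0=\lceil M\rceil,\qquad T=\lfloor\sqrt M\rfloor .$$
Write $x_0(u)=(\xi(u)/\sqrt p,\ \bar x(u))$ with $\xi(u)\in\mathbb R^{p_0}$. Let $\Omega$ be the event that
$$|\langle x_0(u),x_0(v)\rangle-1_{u=v}|\le\Delta,\qquad\|\xi(u)\|\le M\qquad\text{for all }u,v.$$
Bernstein's inequality gives $\Pr[\Omega^c]\le e^{-cM^2}$. On $\Omega$, also $\langle\bar x(u),\bar x(v)\rangle=1_{u=v}+O(\Delta)$.

For both rules, $\kappa$ is continuous and nondecreasing, $|\kappa|\le1$, and $\kappa'\ge1/2$ on $[0,1]$. Maximizing scores is the same as minimizing $\mathrm{cost}(w,w')=\|w\|^2+\|w'\|^2-2s(w,w')$, and
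$$\Big(1-\frac1\pi\Big)\min\{\|w-w'\|^2,\ \|w\|^2+\|w'\|^2\}\le\mathrm{cost}(w,w')\le\|w-w'\|^2.\tag{1}$$
This is immediate for weight matching. For activation matching,
$$\mathrm{cost}=\|w-w'\|^2-\tfrac2\pi\|w\|\|w'\|(\sin\varphi-\varphi\cos\varphi).$$
The last factor is nonnegative, and it is at most $1-\cos\varphi$ for $\varphi\le\pi/2$. For $\varphi>\pi/2$, use $\kappa(\cos\varphi)\le1/\pi$.

Almost surely, no assignment problem between sets of initial neurons has a tie. Indeed, the difference of two assignment scores is a nonzero real-analytic function on the connected, full-measure open set where no two neurons are collinear.

### A.2. The Switching Inequality

Let $\sigma$ denote the family of all matchings in round $0$.

**Lemma 1.** *Fix an edge $ij$ and $a\ne b$. Obtain $\sigma^*$ from $\sigma$ by replacing $\sigma^{ij}$ with $\sigma^{ij}\circ(a\,b)$, and $\sigma^{ji}$ with its inverse. For every measurable set $\mathcal A$,*
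$$\Pr[(\xi,\sigma)\in\mathcal A]\le e^{1/M}\Pr[(\xi,\sigma^*)\in\mathcal A]+e^{-M}.$$

*Proof.* Condition on all initial data except $g=\sqrt p\,(\bar x(i,a),\bar x(i,b))$, which is a standard Gaussian vector. Outside an event of probability $e^{-cM^2}$, the conditional probability of $\Omega^c$ is at most $e^{-cM^2}$. Fix such data. Write $P\approx P'$ if each is at most $e^{C/M^2}$ times the other, plus $e^{-cM^2}$.

*Step 1: Reduction to Gaussian maxima.* For a neighbor $l$ of $i$, the matching $\sigma^{il}$ is determined by the ordered pair $(\sigma^{il}a,\sigma^{il}b)$. Its restriction to the other $m-2$ neurons depends only on the unordered pair. On $\Omega$, distinct initial neurons satisfy
$$s(w,w')=\kappa(0)(\|w\|+\|w'\|-1)+\kappa'(0)\langle w,w'\rangle+O(\Delta^2).$$
Multiply the total score by $\sqrt p/\kappa'(0)$ and discard terms that do not depend on the pair. On $\Omega$, the chosen pair then maximizes $Y_{l,\alpha}+O(M^{-18})$ over pairs $\alpha=(a',b')$ of distinct indices, where
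$$Y_{l,\alpha}=\langle g,v_{l,\alpha}\rangle+d_{l,\alpha},\qquad v_{l,\alpha}=(\bar x(l,a'),\bar x(l,b')).$$
Here $d_{l,\alpha}$ is fixed by the conditioning and is symmetric in $a',b'$. It includes the optimal score of the remaining neurons.

Fix one pair $\alpha_l$ for each neighbor $l$, and let $P$ be the conditional probability that these pairs are chosen. Define the margins $Y_{l,\alpha_l}-\max_{\alpha\ne\alpha_l}Y_{l,\alpha}$ and put $t=M^{-3}$. Let $P^-$ be the probability that all margins exceed $t$, and $P^+$ the probability that all exceed $-t$. Then
$$P^--e^{-cM^2}\le P\le P^++e^{-cM^2}.$$

*Step 2: Smoothing.* We have $\langle v_{l,\alpha_l},v_{l,\alpha_l}-v_{l,\alpha}\rangle\ge1-O(\Delta)$ for $\alpha\neq\alpha_l$. Vectors $v$ belonging to different agents have inner product $O(\Delta)$. Hence shifting $g$ by $f=4t\sum_lv_{l,\alpha_l}$ increases every margin by at least $2t$.

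The shifted law has density $e^{\langle g,f\rangle-\|f\|^2/2}$, and $\|f\|\le Ct$. Splitting according to whether $\langle g,f\rangle\le M\|f\|$ gives $P^+\le e^{C/M^2}P^-+e^{-cM^2}$. Thus $P^-\approx P\approx P^+$.

Put $\beta=M^5$ and $F_l=e^{\beta Y_{l,\alpha_l}}/\sum_\alpha e^{\beta Y_{l,\alpha}}$. If the $l$-th margin exceeds $t$, then $F_l\ge1-m^2e^{-M^2}$. If it is at most $-t$, then $F_l\le e^{-M^2}$. Therefore $P\approx\mathbb E\prod_lF_l$.

*Step 3: Decoupling.* Let $G=\prod_{l\ne j}F_l$. With $g'$ an independent copy of $g$, put $g_r=rg+\sqrt{1-r^2}\,g'$ and $\psi(r)=\mathbb E[F_j(g_r)G(g)]$. Gaussian integration by parts gives
$$\psi'(r)=\mathbb E\langle\nabla F_j(g_r),\nabla G(g)\rangle.$$
The gradient $\nabla F_l$ equals $\beta F_l$ times the difference between $v_{l,\alpha_l}$ and a convex combination of the $v_{l,\alpha}$. Consequently $|\psi'|\le C\beta^2\Delta\,\psi\le CM^{-9}\psi$, and $P\approx\mathbb EF_j\cdot\mathbb EG$.

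Exchanging the two halves of $g$ shows that $\mathbb EF_j$ is unchanged when $\alpha_j$ is reversed. This reversal is exactly the map $\sigma\mapsto\sigma^*$. Summing over at most $m^{2D}$ choices of pairs and removing the conditioning proves the lemma. ∎

### A.3. Additional Analysis for the Ring

Here $D=2$, and $\mathcal L$ is a union of $S$ cycles. Deleting its edges over the edge $12$ leaves $m$ paths of $N$ vertices, which we call *laps*. Lap $a$ is the one containing $(1,a)$, and it is followed by lap $h(a)$. Let $\zeta$ consist of $\xi$ and all matchings except that of the edge $12$. The laps are determined by $\zeta$, and Lemma 1 gives
$$\Pr[(\zeta,h)\in\mathcal A]\le e^{1/M}\Pr[(\zeta,h\circ(a\,b))\in\mathcal A]+e^{-M}.\tag{2}$$

**Lemma 2.** *The cycles of $h$ have the distributional properties stated in Theorem 1, and $\Pr[S\ge T]$ is negligible.*

*Proof.* Let $h_r$ be the permutation of $[r]$ that sends $a$ to the first of $h(a),h^2(a),\dots$ lying in $[r]$. The indicator $\chi_r$ of $h_r(r)=r$ records that $r$ is the least element of its cycle. Hence $S=\sum_r\chi_r$.

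For $a,b\le r$, replacing $h$ by $h\circ(a\,b)$ replaces $h_r$ by $h_r\circ(a\,b)$ and preserves $\chi_{r+1},\dots,\chi_m$. Let $\mathcal H$ be an event determined by these indicators. The events $\{h_r(b)=r\}$, $b\le r$, partition the probability space. Applying (2) in both directions with $(b\,r)$ and averaging over $b$ gives
$$\Big|\Pr[\chi_r=1,\mathcal H]-\frac{\Pr[\mathcal H]}r\Big|\le\frac{2\Pr[\mathcal H]}{Mr}+e^{-M}.\tag{3}$$
Thus $\mathbb E\big|\Pr[\chi_r=1\mid\chi_{r+1},\dots,\chi_m]-1/r\big|\le2/(Mr)+2e^{-M}$. Coupling successively from $r=m$ downward, the $\chi_r$ agree with independent Bernoulli$(1/r)$ variables except with probability $O(\log m/M)$. The sum of those variables has the law of the cycle count of a uniform permutation, and it obeys the central limit theorem.

Iterating (3) and summing over the $T$-element subsets of $[m]$ gives
$$\Pr[S\ge T]\le(2+2\log m)^T/T!+2Tm^Te^{-M},$$
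which is negligible.

Finally, (2) shows that $h_r$ is asymptotically uniform for each fixed $r$. The partition of $[m]$ into cycles of $h$ is exchangeable, because the neurons of agent $1$ may be relabeled. Kingman's continuity theorem [12, Ch. 2] states that if the restrictions of exchangeable partitions to every $[r]$ converge in law, then the ranked block frequencies converge to those of the limit. For the limit given by uniform permutations, these are $\mathrm{PD}(1)$. ∎

We next list the laps in the order in which they are traversed. Let $\theta$ be the permutation with the cycle type of $h$ whose cycles are consecutive intervals in order of decreasing length, with $\theta(r)=r+1$ except at their right ends. Choose $\omega$ uniformly among the permutations with $h=\omega\theta\omega^{-1}$. Call a permutation $\phi$ a *splice* if $\phi(r+1)=\phi(r)+1$ for all but at most $T$ values of $r<m$.

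**Lemma 3.** *For every splice $\phi$ and measurable $\mathcal A$,*
$$\Pr[(\zeta,\omega)\in\mathcal A]\le4\Pr[(\zeta,\omega\phi)\in\mathcal A]+\varepsilon_m,$$
*where $\varepsilon_m$ is negligible and independent of $\phi$ and $\mathcal A$.*

*Proof.* Let $\mu$ be the conditional mass function of $h$ given $\zeta$. Fix a product $g$ of at most $3T$ transpositions, and let $\mathcal A_g=\{(\zeta,h):\mu(hg^{-1})<\mu(h)/4\}$. Iterating (2) gives
$$\Pr[\mathcal A_g]\le2\Pr[(\zeta,hg)\in\mathcal A_g]+6Te^{-M}\le\tfrac12\Pr[\mathcal A_g]+6Te^{-M}.$$
There are at most $m^{6T}$ such $g$. By a union bound and Lemma 2, outside an event of negligible probability we have $S<T$, and $\mu(h)\le4\mu(h')$ whenever $h'$ differs from $h$ in at most $3T$ points.

The permutations $\phi\theta$ and $\theta\phi$ differ in at most $T+2S$ points. The same is therefore true of $h$ and $h'=\omega\phi^{-1}\theta\phi\omega^{-1}$. The conditional mass of $(\theta,\omega)$ is $\mu(h)$ divided by the size of the centralizer of $\theta$. Outside the exceptional event, it is at most four times the mass of $(\theta,\omega\phi^{-1})$. Sum over $\mathcal A$. ∎

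For an $m\times m$ matrix $B$ and $I,J\subseteq[m]$, write $B(I,J)=\sum_{r\in I,\,r'\in J}B_{\omega(r)\omega(r')}$.

**Lemma 4.** *Let $B$ be symmetric and determined by $\zeta$, with $B\mathbf1=0$ and $\max|B_{ab}|\prec1$. Let $\Lambda_L$ be the maximum of $|B(I,J)|$ over intervals of length at most $L$. Then $\Lambda_L\prec L$.*

*Proof.* The case $L=1$ is the hypothesis. We show that $\Lambda_L\prec L$ implies $\Lambda_{tL}\prec tL$ for integers $t\le T/8$ and $L\le m$. Since $T$ grows as a power of $m$, a bounded number of such steps reaches every power of two below $2m$, which suffices.

Divide $[m]$ into $n=\lfloor m/L\rfloor$ *cells* of length $L$ and a remainder. Let $\tilde B$ be the $n\times n$ matrix of values of $B$ on pairs of cells. Its entries are at most $\Lambda_L$ in absolute value. So are its row sums and its total sum, because $B\mathbf1=0$.

Let $R$ be the union of $r\ge1$ uniformly chosen distinct cells. We claim that $B(R,R)\prec r\Lambda_L$, conditionally on $(\zeta,\omega)$. Let $z\in\{0,1\}^n$ have independent Bernoulli$(r/n)$ coordinates, and put $\bar z=z-\mathbb Ez$. In the expansion of $\mathbb E(\bar z^\top\tilde B\bar z)^q$, only terms in which every index occurs at least twice contribute. Such terms have at most $q$ distinct indices, and $\mathbb E|\bar z_1|^d\le r/n$ for $d\ge2$. For even $q$ this gives
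$$\mathbb E(\bar z^\top\tilde B\bar z)^q\le C_q(r\Lambda_L)^q.$$
The event $\sum z_i=r$ has probability at least $1/(n+1)$. On it, $\|\bar z\|_1\le2r$, so $|z^\top\tilde Bz-\bar z^\top\tilde B\bar z|\le5r\Lambda_L$. Markov's inequality proves the claim.

Now let $U$ be a fixed union of $r\le2t$ cells. Exchanging the cells of $U\setminus R$ with those of $R\setminus U$ is a splice that maps $U$ to $R$. Lemma 3, averaged over $R$, gives $B(U,U)\prec tL$.

Finally, take intervals of length at most $tL$ and trim them to unions of cells $I,J$. This changes the value of $B$ by at most $8t\Lambda_L$. Writing $Q(U)=B(U,U)$, we have
$$2B(I,J)=Q(I\cup J)+Q(I\cap J)-Q(I\setminus J)-Q(J\setminus I)\prec tL.$$
A union bound over pairs of intervals completes the step. ∎

An *arc* is a set of consecutive vertices of a cycle of $\mathcal L$, possibly the whole cycle. For $w\in\mathbb R^{Nm}$, write $Xw=\sum_uw(u)x_0(u)$.

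**Lemma 5.** *With high probability, all arcs $I,J$ satisfy*
$$\big|\langle X1_I,X1_J\rangle-|I\cap J|\big|\le m^{-c}(|I|+|J|).\tag{4}$$

*Proof.* First use only the coordinates $\xi$. Put $\nu=p_0^{-1/2}$ and $\Gamma_{uv}=\langle\xi(u),\xi(v)\rangle/p_0-1_{u=v}$. Gaussian tail bounds give
$$\Gamma_{uv}\prec\nu,\qquad\sum_v\Gamma_{uv}\prec\nu\sqrt m,\qquad\sum_{u,v}\Gamma_{uv}\prec\nu m.$$
Let $B_{ab}$ be the sum of $\Gamma$ over lap $a$ times lap $b$. It is determined by $\zeta$ and obeys the same three bounds. Put $H=\mathrm{Id}-\mathbf1\mathbf1^\top/m$ and $y=HB\mathbf1$. Lemma 4 applies to $HBH/\nu$ and to $yy^\top/(\nu^2m)$. The latter gives $y(I):=\sum_{r\in I}y_{\omega(r)}\prec\nu\sqrt{mL}$ for intervals of length at most $L\le m$. For two such intervals,
$$B(I,J)=(HBH)(I,J)+\frac{|J|}my(I)+\frac{|I|}my(J)+\frac{|I||J|}{m^2}\mathbf1^\top B\mathbf1\prec\nu L.$$
An arc made of whole laps corresponds to at most two intervals. For such arcs, $1_I^\top\Gamma1_J\prec\nu\ell$, where $\ell=|I|+|J|$.

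For general arcs with $\ell\le\nu^{-1/2}$, the entrywise bound gives $1_I^\top\Gamma1_J\prec\nu\ell^2\le\nu^{1/2}\ell$. For larger $\ell$, remove at most $2N$ vertices from each arc to leave whole laps. By the bounds just proved, the sums of $\xi/\sqrt{p_0}$ over the trimmed arcs have norm $\prec\sqrt\ell$, and single terms have norm $\prec1$. The trimming error is thus $\prec\sqrt\ell\le\nu^{1/4}\ell$. Hence
$$\eta:=\max_{I,J}\frac{|1_I^\top\Gamma1_J|}{|I|+|J|}\prec\nu^{1/4}.$$
Since $\mathbb E\eta^2$ is polynomially bounded in $m$, it follows that $\mathbb E\eta\le\nu^{1/5}$.

Permuting input coordinates preserves both the initial law and the matchings. The same expectation bound therefore holds for every set of $p_0$ coordinates. The full Gram matrix is the average of the normalized Gram matrices of these sets. The triangle inequality and Markov's inequality now give (4). ∎

Fix $k\ge1$ and put $q_u=\mathbf A^ke_u$. The remaining arguments are deterministic.

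**Lemma 6.** *Let $v$ be the partner of $u$ at a neighboring agent, and let $v'\neq v$ be another neuron of that agent. Then $q_u\ne q_{v'}$ and*
$$\|q_u-q_{v'}\|^2\ge2\|q_u-q_v\|^2.$$

*Proof.* Let $n$ be the length of the cycle through $u$. Let $Q_k(r)$ be the $k$-step transition probability at displacement $r$ on it, and put $\delta_k(r)=Q_k(r)-Q_k(r+1)$. Then $\delta_{k+1}(r)$ is the mean of $\delta_k$ at $r-1,r,r+1$. With $r_*=\lfloor n/2\rfloor-1$, symmetry gives $\delta_k(-1)=-\delta_k(0)$ and $\delta_k(r_*+1)\in\{0,-\delta_k(r_*)\}$. By induction, $\delta_k\ge0$ on $[0,r_*]$. Thus $q_u$ is nonincreasing in the distance from $u$.

Suppose $v'$ lies on the same cycle. Then $n\ge6$, its distance $r$ from $u$ is at least $2$, and
$$\delta_{2k}(1)\ge\delta_{2k-1}(1)/3=\delta_{2k}(0).$$
Hence $\|q_u-q_{v'}\|^2=2(Q_{2k}(0)-Q_{2k}(r))\ge4\delta_{2k}(0)=2\|q_u-q_v\|^2$. The first Fourier mode shows that $q_u\neq q_{v'}$.

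Suppose $v'$ lies on another cycle. For $k=1$, the two squared distances are $2/3$ and at most $2/9$. For $k\ge2$, put $Q=Q_{2k-3}$. Then
$$27Q_{2k}(0)=7Q(0)+12Q(1)+6Q(2)+2Q(3),$$
$$27Q_{2k}(1)=6Q(0)+10Q(1)+7Q(2)+3Q(3)+Q(4).$$
So $Q_{2k}(1)\ge\frac56Q_{2k}(0)$, and $\|q_u-q_v\|^2\le\frac13\|q_u\|^2\le\frac13\|q_u-q_{v'}\|^2$. ∎

**Lemma 7.** *If (4) holds, then $\|Xw\|^2=(1+o(1))\|w\|^2$ for $w=q_u$ and $w=q_u-q_v$, uniformly in $u$, $v$ and $k\ge1$.*

*Proof.* For $w$ supported on one cycle, split the level sets $\{w>t\}$ and $\{w<-t\}$, $t>0$, into maximal arcs. This gives $w=\sum c_I1_I$ with $\sum|c_I||I|=\|w\|_1$. Put $W(w)=\sum|c_I|$. By (4),
$$|\langle Xw,Xw'\rangle-\langle w,w'\rangle|\le m^{-c}\big(\|w\|_1W(w')+W(w)\|w'\|_1\big).\tag{5}$$
On a cycle of length $n$, the eigenvalues of $\mathbf A$ are $\lambda_\vartheta=(1+2\cos\vartheta)/3$ for $\vartheta\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$, and $|\lambda_\vartheta|\le e^{-c\vartheta^2}$. Put $\ell=\min\{n,\sqrt k\}$.

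By the monotonicity shown in Lemma 6, $W(q_u)=q_u(u)=\frac1n\sum\lambda_\vartheta^k\le C/\ell$. By Chebyshev's inequality, half the mass of $q_u$ lies on $C\ell$ vertices, so $\|q_u\|^2\ge c/\ell$. Since $\|q_u\|_1=1$, inequality (5) proves the claim for $q_u$. It also proves it for $q_u-q_v$ when $u$ and $v$ lie on different cycles.

Now let $w=q_u-q_v$, where $u$ and $v$ are at distance $r\ge1$ on one cycle. If $n=3$, then $w=0$. Otherwise, let $\lambda=\lambda_{2\pi/n}\ge e^{-C/n^2}$. Then
$$\|w\|^2=\frac1n\sum_\vartheta\lambda_\vartheta^{2k}|1-e^{\mathrm ir\vartheta}|^2\ge\lambda^{2k}n^{-3}.$$
Let $\nabla w$ be the vector of differences along the cycle. Its squared norm is given by the same sum with the extra factor $|1-e^{\mathrm i\vartheta}|^2\le\vartheta^2$. For $|\vartheta|>(\log m)/\ell$ we have $\lambda_\vartheta^{2k}\le e^{-c\log^2m}\lambda^{2k}$. Consequently
$$\|\nabla w\|\le\frac{2\log m}\ell\|w\|.$$
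If $\ell=n$, both vectors are supported on $\ell$ vertices. If $\ell<n$, then $\|w\|\ge cn^{-3/2}$, while Hoeffding's inequality bounds $w$ and $\nabla w$ by $e^{-c\log^2m}$ outside $C\ell\log m$ vertices. In both cases, Cauchy–Schwarz gives
$$\|w\|_1\|\nabla w\|_1\le C\log^2m\,\|w\|^2.$$
As $w$ sums to zero, $W(w)=\|\nabla w\|_1/2$. Inequality (5) finishes the proof. ∎

**Proof of Theorem 1.** Assume (4). Suppose the first $k\ge1$ rounds use $\sigma$, so that $x_k(u)=Xq_u$. Take $u,v,v'$ as in Lemma 6. Nonnegativity gives $\|q_u\|^2+\|q_{v'}\|^2\ge\|q_u-q_{v'}\|^2$. By (1) and Lemmas 6 and 7,
$$\mathrm{cost}(x_k(u),x_k(v'))\ge\Big(1-\frac1\pi-o(1)\Big)\|q_u-q_{v'}\|^2,$$
$$\mathrm{cost}(x_k(u),x_k(v))\le\Big(\frac12+o(1)\Big)\|q_u-q_{v'}\|^2.$$
Since $1-1/\pi>1/2$, each neuron's original partner is strictly its cheapest. Thus $\sigma$ is the unique optimum in round $k$, and (a) follows by induction.

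As $k\to\infty$, $q_u$ tends to the uniform distribution on the cycle $\mathcal C$ through $u$. By Lemma 7, the limits belonging to different cycles are distinct, and each has squared norm $(1+o(1))/|\mathcal C|$. The cycle $\mathcal C$ contains $|\mathcal C|/N$ neurons of every agent. This proves (b) and gives $V_\infty=(1+o(1))S/(Nm)$.

Lemma 7 also gives $V_k=(1+o(1))\operatorname{tr}\mathbf A^{2k}/(Nm)$. The contribution of a cycle of length $n$ to the trace differs from $n\tau_{2k}$ by at most $4$, by comparison of a Riemann sum with its integral. Since $\tau_{2k}\ge c/\sqrt k$, Lemma 2 yields (c) and the distributional statements. ∎

### A.4. Additional Analysis for Higher Degree

**Lemma 8.** *For $3\le L\le m/2$, the expected number of cycles of length $L$ in $\mathcal L$ is at most $6ND^L$.*

*Proof.* Fix $(i,a)$ and a closed walk of length $L$ from $i$ in $\mathcal G$, whose last step comes from $j$. Let $P$ be the probability that its lift from $(i,a)$ is a simple cycle. If it is, at least $m-L$ vertices $(i,b)$ lie off that cycle. For each of them, switching $\sigma^{ij}$ by $(a\,b)$ preserves the first $L-1$ steps and makes the lifted walk end at $(i,b)$. The events that the walk ends at $(i,b)$ are disjoint for different $b$. Summing Lemma 1 over $b$ gives $(m-L)P\le3$. There are at most $NmD^L$ choices of starting vertex and walk. ∎

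**Proof of Theorem 2.** Let $\tau_n(r)$ be the tree transition probability to a given vertex at distance $r$, and put $\delta_n(r)=\tau_n(r)-\tau_n(r+1)$. Then
$$\delta_{n+1}(0)=\frac{(D-1)\delta_n(1)}{D+1},\qquad\delta_{n+1}(r)=\frac{\delta_n(r-1)+\delta_n(r)+(D-1)\delta_n(r+1)}{D+1}\quad(r\ge1).$$
So $\delta_n\ge0$, and $\delta_n(1)\ge\delta_n(0)/(D-1)$ for $n\ge1$. Also $\delta_{2k}(0)\ge\tau_{2k}-\tau_{2k+1}\ge(1-\varrho)\tau_{2k}$. Hence
$$\tau_{2k}(1)-\tau_{2k}(r)\ge c\,\tau_{2k}\qquad(k\ge1,\ r\ge2).\tag{6}$$
We will also use $\tau_{2k+2}\ge\tau_{2k}/(D+1)$.

Let $\mathcal B_1$ be the set of vertices whose ball of radius $2K+1$ in $\mathcal L$ contains a cycle. Each lies within distance $2K+1$ of a cycle of length at most $4K+3$, so Lemma 8 gives $\mathbb E|\mathcal B_1|\le C^K$. If the constant defining $K$ is small, then with high probability $\Omega$ holds and $|\mathcal B_1|\le m^{1/4}$.

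Define $y_0=x_0$ and $y_{k+1}=\mathbf Ay_k+d_k$, where $d_k$ is the extra displacement, if any. For $u\notin\mathcal B_1$, any $v$, and $k\le K$,
$$\langle y_k(u),y_k(v)\rangle=\tau_{2k}(\operatorname{dist}(u,v))+O(\Delta+Km^{-\gamma}).$$
The error is $o(\tau_{2K})$ when the constant defining $K$ is small.

We construct increasing sets $\mathcal B_k$ outside which $x_k=y_k$. This holds for $k=1$. Put
$$Z_k=|\mathcal B_k|+\tau_{2k}^{-1}\sum_{u\in\mathcal B_k}\|x_k(u)\|^2,$$
so that $Z_1\le Cm^{1/4}$. Fix an edge $ij$. By optimality, the score changes caused by replacing $\sigma^{ij}$ with $\sigma_k^{ij}$ have nonnegative sum.

Consider a neuron of agent $i$ whose partner changes. If it and both its partners lie outside $\mathcal B_k$, then (6) and $\kappa'\ge1/2$ show that its score decreases by at least $c\tau_{2k}$. There are at most $2|\mathcal B_k|$ other such neurons. Since $|s(w,w')|\le(\|w\|^2+\|w'\|^2)/2$, their total gain is at most $C\tau_{2k}Z_k$. Therefore at most $CZ_k$ neurons change partners.

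Obtain $\mathcal B_{k+1}$ from $\mathcal B_k$ by adding its neighbors in $\mathcal L$ and all neurons with a changed partner. Then $x_{k+1}=y_{k+1}$ outside $\mathcal B_{k+1}$, and $|\mathcal B_{k+1}|\le CZ_k$. Jensen's inequality and double stochasticity give
$$\sum_{u\in\mathcal B_{k+1}}\|x_{k+1}(u)\|^2\le2\sum_{u\in\mathcal B_k}\|x_k(u)\|^2+C\tau_{2k}|\mathcal B_{k+1}|.$$
Thus $Z_{k+1}\le CZ_k$. After decreasing the constant in $K$ once more, $Z_k\le\sqrt m$ for all $k\le K$. Each neuron outside $\mathcal B_k$ has squared norm $(1+o(1))\tau_{2k}$, and those inside contribute $o(m\tau_{2k})$ in total. Both assertions follow. ∎

### A.5. Additional Analysis for the Plain First Round

**Proof of Theorem 3.** Work on $\Omega$, and suppose the first $k\ge1$ rounds use identity matchings. Each neuron is a convex combination of initial neurons, so, uniformly in $k$,
$$\langle x_k(i,a),x_k(j,b)\rangle=(\mathbf\Pi^{2k})_{ij}\,1_{a=b}+O(\Delta).$$
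For $j\in Nb(i)$, the entries $(\mathbf\Pi^{2k})_{ij}$ are positive and tend to $1/N$. They are therefore bounded below by a constant. Since $\kappa'\ge1/2$ on $[0,1]$, the score of $(i,a)$ with $(j,a)$ exceeds its score with every other neuron of $j$ by at least $c-o(1)$. The identity is again the unique optimum.

By induction, $x_k(i,a)\to\frac1N\sum_jx_0(j,a)$. The Gram matrix of these $m$ limits has entries $1_{a=b}/N+O(\Delta)$. Hence they are distinct, and $V_\infty=(1+o(1))/N$. ∎
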